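# UNIFORM APPROXIMATION BOUNDS IN MULTIRESOLUTION SPACES BY THRESHOLDING

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short deterministic proof is given of the theorem of Kon and Raphael on weighted uniform approximation of functions in $\mathcal L^2_s(\mathbb R^d)$ by finite sums of compactly supported scaling functions. The proof uses no statistical learning theory, and it removes the VC dimension, the logarithm and the failure probability from the error bound.

**AMS Subject Classification:** 41A25, 41A46, 42C40

**Key Words:** multiresolution analysis (MRA), wavelets, thresholding, uniform approximation, VC dimension

## 1. Introduction

Let $f$ belong to the Sobolev space $\mathcal L^2_s(\mathbb R^d)$, $s>d/2$, and let $\{V_n\}$ be a multiresolution analysis whose scaling function is bounded and compactly supported. Kon and Raphael [9, Theorem 11] bounded the weighted $L^\infty$ error of approximating $f$ by at most $ml$ scaling functions from $V_n$, where $l$ measures the overlap of their supports. Their bound is the sum of an *approximation error*, incurred in passing from $f$ to its projection $P_nf$, and an *estimation error*, incurred in replacing $P_nf$ by a finite sum.

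Their proof obtains the finite sum by random sampling. It rests on the Vapnik–Chervonenkis (VC) bound [14], its application to integral representations by Girosi [4], the extensions of Girosi's result in [10] and [8], and an estimate of the VC dimension of the projection kernel. Gnecco and Sanguineti [5] obtained bounds of Girosi's type through Rademacher complexity, again using tools of learning theory. We know of no other published proof of the theorem in [9].

Here we simply keep the coefficients of $P_nf$ that exceed $\|f\|_{L^2}/\sqrt{ml}$ in absolute value. By Bessel's inequality there are at most $ml$ of them. At most $l$ of the discarded terms are non-zero at a given point, so the Cauchy–Schwarz inequality bounds the estimation error.

The devices used are classical. Thresholding is a basic method of nonlinear approximation (see DeVore [2]), and the count of large coefficients is the simplest case of what is often called Stechkin's lemma (see [3, Section 7.4]). The approximation error estimate is due to Kon and Raphael [7], following Kelly, Kon and Raphael [6]; we include its standard proof. Our contribution is the observation that thresholding replaces the whole learning-theoretic argument, for the same weights and the same number of terms.

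Section 2 fixes notation, and Section 3 contains the main result and its complete proof. Section 4 deals with an index slip in a constant printed in [9]. Section 5 checks that the VC dimension named in [9] is bounded, and gives a short proof of the error bound for the random approximant used there. Section 3 does not depend on either of the later sections.

## 2. MRA and Wavelet Notation

All functions are real, and the Fourier transform is unitary. Let $\{V_n\}$ be an MRA on $\mathbb R^d$ whose scaling function $\phi$ and finitely many wavelets $\psi^\lambda$ are bounded and compactly supported (see [1]). For $\nu\in\mathbb Z^d$ put

$$\phi_{n\nu}(x)=2^{nd/2}\phi(2^nx-\nu),\qquad \psi^\lambda_{j\nu}(x)=2^{jd/2}\psi^\lambda(2^jx-\nu).$$

The $\phi_{n\nu}$ form an orthonormal basis of $V_n$, and the $\psi^\lambda_{j\nu}$ with $j\ge n$ form one of $V_n^\perp$. The orthogonal projection $P_n$ onto $V_n$ has kernel

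$$P_n(x,t)=\sum_\nu\phi_{n\nu}(x)\phi_{n\nu}(t).$$

Let $l$ be the number of integer translates of $\phi$ whose support meets $(0,1)^d$. For almost every $x$, at most $l$ of the numbers $\phi_{n\nu}(x)$ are non-zero.

**Definition 1.** The Sobolev norms and the weighted uniform norm are

$$\|f\|^2_{\mathcal L^2_s}=\int|\hat f(\xi)|^2(1+|\xi|^2)^s\,d\xi,\qquad \|f\|^2_{\mathrm{hom},s}=\int|\hat f(\xi)|^2|\xi|^{2s}\,d\xi,$$

$$\|f\|_{\infty,1/k}=\operatorname*{ess\,sup}_x|f(x)|/k(x).$$

We also write $\|\psi\|_{\mathrm{hom},-s}=\max_\lambda\|\psi^\lambda\|_{\mathrm{hom},-s}$ and

$$A_\lambda=\sup_x\sum_\nu|\psi^\lambda(x-\nu)|,\qquad C_n=\frac{2^{-n(s-d/2)}}{1-2^{d/2-s}}\sum_\lambda A_\lambda .$$

## 3. Main Result

**Theorem 2.** *Let $s>d/2$ and $\|\psi\|_{\mathrm{hom},-s}<\infty$. Let $g\in L^2(\mathbb R^d)$ be bounded, continuous and positive.*

*(a) There are a positive function $k$, bounded away from $0$, and a constant $\tau>0$ such that*

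$$|P_n(x,t)|\le 2^{nd}\tau\,k(x)g(t)\qquad\text{for all } n\ge0. \tag{1}$$

*(b) Let $k,\tau$ be any such pair. Given $f\in\mathcal L^2_s(\mathbb R^d)$ and integers $n\ge0$, $m\ge1$, put*

$$c_\nu=\langle f,\phi_{n\nu}\rangle,\qquad S=\Big\{\nu:\ c_\nu^2>\frac{\|f\|_{L^2}^2}{ml}\Big\},\qquad \tilde f=\sum_{\nu\in S}c_\nu\phi_{n\nu}.$$

*Then $\tilde f$ has at most $ml$ terms, and $\|f-\tilde f\|_{\infty,1/k}\le\mathbf{AE}+\mathbf{EE}$, where*

$$\mathbf{AE}=\|f-P_nf\|_{\infty,1/k}\le\|1/k\|_\infty\|f\|_{\mathcal L^2_s}\|\psi\|_{\mathrm{hom},-s}\,C_n, \tag{2}$$

$$\mathbf{EE}=\|P_nf-\tilde f\|_{\infty,1/k}\le\frac{2^{nd}\tau\|g\|_{L^2}\|f\|_{L^2}}{\sqrt m}. \tag{3}$$

*Proof.* For (a) we use the weight suggested in [9]. Suppose the support of $\phi$ lies in a ball of diameter $\beta$, and set

$$k(x)=\max_{|t-x|\le\beta}\frac1{g(t)}\ \ge\ \frac1{\|g\|_\infty},\qquad \tau=\sup_x\sum_\nu\phi(x-\nu)^2. \tag{4}$$

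By Cauchy–Schwarz, $|P_n(x,t)|\le2^{nd}\tau$. If $P_n(x,t)\ne0$, then $|x-t|\le\beta$ and so $k(x)g(t)\ge1$. This proves (1).

For (b), Bessel's inequality $\sum c_\nu^2\le\|f\|_{L^2}^2$ gives $|S|\le ml$. For almost every $x$, the sum

$$P_nf(x)-\tilde f(x)=\sum_{\nu\notin S}c_\nu\phi_{n\nu}(x)$$

has at most $l$ non-zero terms. Cauchy–Schwarz, orthonormality and (1) give in turn

$$|P_nf(x)-\tilde f(x)|^2\le l\cdot\frac{\|f\|_{L^2}^2}{ml}\sum_\nu\phi_{n\nu}(x)^2=\frac{\|f\|_{L^2}^2}{m}\int P_n(x,t)^2\,dt\le\frac{\|f\|_{L^2}^2}{m}\big(2^{nd}\tau k(x)\|g\|_{L^2}\big)^2.$$

This proves (3).

Finally, by Plancherel's theorem, Cauchy–Schwarz and scaling,

$$|\langle f,\psi^\lambda_{j\nu}\rangle|\le\|f\|_{\mathrm{hom},s}\|\psi^\lambda_{j\nu}\|_{\mathrm{hom},-s}\le2^{-js}\|f\|_{\mathcal L^2_s}\|\psi\|_{\mathrm{hom},-s}.$$

Expand $f-P_nf$ in the wavelet basis of $V_n^\perp$; a subsequence of the partial sums converges almost everywhere. Since $\sum_\nu|\psi^\lambda_{j\nu}(x)|\le2^{jd/2}A_\lambda$, summing a geometric series gives, for almost every $x$,

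$$|f(x)-P_nf(x)|\le\sum_{j\ge n}\sum_{\lambda,\nu}|\langle f,\psi^\lambda_{j\nu}\rangle|\,|\psi^\lambda_{j\nu}(x)|\le\|f\|_{\mathcal L^2_s}\|\psi\|_{\mathrm{hom},-s}\,C_n. \tag{5}$$

This proves (2). □

The estimation error bound of [9] follows at once. Let $h$ be the VC dimension of the kernel $K_n(x,t)=P_n(x,t)/(k(x)g(t))$, whose definition is recalled in Section 5.

**Corollary 3.** *For $0<\eta<1$ and $m\ge h/(2e)$, the approximant of Theorem 2 satisfies, with certainty and hence with probability at least $1-\eta$,*

$$\mathbf{EE}\le4\cdot2^{nd}\tau\|g\|_{L^2}\|f\|_{L^2}\sqrt{\frac{h\ln\frac{2em}{h}-\ln\frac\eta4}{m}}. \tag{6}$$

*Proof.* The numerator under the root is at least $\ln4>1$, so (3) implies (6). □

**Remark.** Three details of the printed statement of [9, Theorem 11] need comment.

(i) The kernel bound is printed with $2^n\tau$, for all $n$. What is proved and used there is $2^{nd}\tau$ for $n\ge0$ (see [9, (9)]), which is our (1).

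(ii) The term $h\ln(2em/h)$ estimates the logarithm of a growth function, and that estimate presupposes $2m\ge h$. Corollary 3 covers this range. For $m<h/(2e)$ the term is negative, and the printed root can be zero or undefined. If the term is replaced there by any non-negative number, (6) holds for every $m$, since (3) does.

(iii) The constant in the bound for $\mathbf{AE}$ is printed as $C_{n+1}$, because the sum in (5) is started at $j=n+1$. With the convention $V_{n+1}=V_n\oplus W_n$ of [9], it starts at $j=n$. The next section shows when the printed constant is valid.

## 4. The Index in the Approximation Error

Theorem 2 yields the printed constant $C_{n+1}$ in two ways.

First, one can take $\tilde f$ from $V_{n+1}$. Apply the theorem at level $n+1$ and replace $\tau$ by $2^d\tau$. Then (1), (3) and (6) hold as written, and (2) holds with $C_{n+1}$.

Second, one can keep $\tilde f\in V_n$ and let $k$ depend on $f$, as the order of quantifiers in [9] permits. Let $f\neq0$ and $\theta=2^{d/2-s}$, so that $C_{n+1}=\theta C_n$. Choose a compactly supported $f_1$ with $\|f-f_1\|_{\mathcal L^2_s}\le\theta\|f\|_{\mathcal L^2_s}$, and a ball $B$ at distance more than $\beta$ from its support. On $B$ we have $f_1=P_nf_1=0$ for all $n\ge0$, so (5), applied to $f-f_1$, gains the factor $\theta$ there. Now change the weight (4) on $B$ to the constant $\theta\inf k$. This preserves (1) with a larger $\tau$. It also gives $1/k\le\theta\|1/k\|_\infty$ off $B$, which gains the same factor there. Hence (2) holds with $C_{n+1}$ for all $n\ge0$, and (3) and (6) still apply.

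The remaining reading, with $\tilde f\in V_n$ and $k$ independent of $f$, is false. Since the right side of (6) tends to $0$ as $m\to\infty$, this is a consequence of the following proposition.

**Proposition 4.** *Let $d=1$, let $\psi$ be the Daubechies wavelet with $N$ vanishing moments, and let $s=N$. If $N$ is large enough, then for every measurable positive $k$ bounded away from $0$ there are $n\ge0$ and $f\in\mathcal L^2_s(\mathbb R)$ with*

$$\inf_{v\in V_n}\|f-v\|_{\infty,1/k}>\|1/k\|_\infty\|f\|_{\mathcal L^2_s}\|\psi\|_{\mathrm{hom},-s}\,C_{n+1}. \tag{7}$$

*Proof.* We use the following facts from [1, Chapter 6]. The wavelet is supported in an interval $I$ of length $2N-1$. It satisfies $\hat\psi(\xi)=O(|\xi|^N)$, so $\|\psi\|_{\mathrm{hom},-s}<\infty$. Moreover $|\hat\psi(\xi)|\le|\hat\phi(\xi/2)|$ and

$$2\pi|\hat\phi(\xi)|^2=\prod_{j\ge1}(1-y_j)^NQ(y_j),\qquad y_j=\sin^2(2^{-j-1}\xi).$$

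Each factor is at most $1$, and $Q$ is a polynomial of degree $N-1$ with positive coefficients and $Q(1/2)=2^{N-1}$.

We first bound $\psi$ uniformly in $N$. The properties of $Q$ give $Q(y)\le\max(2,4y)^N$. Since $y_j=4y_{j+1}(1-y_{j+1})$, we get

$$Q(y_j)Q(y_{j+1})\le\max\big(8,\ 64y_{j+1}^2(1-y_{j+1})\big)^N\le10^N.$$

For $r\geq1$ and $4^{r-1}\pi\le|\xi|\le4^r\pi$, telescoping gives

$$\prod_{j=1}^{2r}(1-y_j)=\frac{y_0}{16^ry_{2r}}\le\frac1{16^r\sin^2(\pi/8)}\le\frac7{16^r}.$$

Thus $2\pi|\hat\phi(\xi)|^2\le\min\big(1,7(5/8)^r\big)^N$ on this range. As $4(5/8)^4<1$, the norms $\|\hat\phi\|_{L^1}$ and $\|\hat\psi\|_{L^1}$ are bounded uniformly for $N\ge8$. So $\phi$ and $\psi$ are continuous and uniformly bounded. With $A=\sup_x\sum_\nu|\psi(x-\nu)|$, it follows that $A\|\psi\|_{L^1}=O(N^2)$.

Define $F\in\mathcal L^2_s$ by $\hat F=|\xi|^{-2s}\hat\psi\,1_{\{|\xi|>\epsilon\}}$, with $\epsilon>0$ so small that

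$$\langle F,\psi\rangle=\|F\|_{\mathrm{hom},s}^2\ge\tfrac12\|F\|_{\mathrm{hom},s}\|\psi\|_{\mathrm{hom},-s}>0. \tag{8}$$

Let $x_0$ be a density point of $E=\{1/k\ge\frac12\|1/k\|_\infty\}$, and put

$$\nu_n=\lfloor2^nx_0\rfloor,\qquad f(x)=F(2^nx-\nu_n),\qquad E_n=I\cap(2^nE-\nu_n).$$

Then $|I\setminus E_n|\to0$. The restrictions to $I$ of the functions in $\mathbb RF+V_0$ form a finite dimensional space of continuous functions, whose unit sphere is equicontinuous. Hence, for large $n$, every such function $u$ satisfies $\sup_I|u|\le2\operatorname{ess\,sup}_{E_n}|u|$. For large $n$ we also have $\|f\|_{\mathcal L^2_s}\le2\cdot2^{n(s-1/2)}\|F\|_{\mathrm{hom},s}$.

For such $n$ and every $v\in V_0$,

$$\langle F,\psi\rangle=\langle F-v,\psi\rangle\le\frac{4\|\psi\|_{L^1}}{\|1/k\|_\infty}\,\|f-v(2^n\cdot-\nu_n)\|_{\infty,1/k}.$$

If (7) failed, taking the infimum over $v$ and using (8) would give $2^{N-1/2}-1\le16A\|\psi\|_{L^1}=O(N^2)$. This is impossible for large $N$. □

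## 5. VC Dimension and Random Sampling

A finite set $H\subset\mathbb R^d$ is *shattered* by $K_n$ if each of its subsets has the form $\{t\in H:K_n(x,t)\ge\alpha\}$ for some $x$ and $\alpha$. The VC dimension $h$ is the largest size of such a set. The statement in [9] mentions that $h$ is bounded. Theorem 2 does not need this, but it is quickly verified by the usual dimension argument (see [13]).

**Proposition 5.** *For all $n$, we have $h\le2L+3$, where $L=(3\beta+1)^d$.*

*Proof.* Divide a shattered set $H$ into two parts of size at least $\lfloor|H|/2\rfloor$. Choose $x_0,\alpha$ with $K_n(x_0,\cdot)\ge\alpha$ on the first part and $K_n(x_0,\cdot)<\alpha$ on the second. Whatever the sign of $\alpha$, the function $K_n(x_0,\cdot)$ has no zero on one of the parts, say $H'$.

Thus $H'$ lies within distance $2^{-n}\beta$ of $x_0$, and all but at most $L$ of the $\phi_{n\nu}$ vanish on $H'$. The functions $K_n(x,\cdot)-\alpha$, restricted to $H'$, therefore span a space of dimension at most $L+1$. If $|H'|>L+1$, some vector $a\in\mathbb R^{H'}$ with a negative entry is orthogonal to this space. But shattering provides a $u$ in the space with $\{u\ge0\}=\{a\ge0\}$, and then $\sum_ta(t)u(t)>0$. Hence $|H'|\le L+1$. □

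The theorem in [9] does not specify how the approximant is constructed. Still, the random approximant in its proof can also be handled without VC theory, by the standard concentration argument for means in a Hilbert space (see [12, Chapter 4]). We use McDiarmid's inequality [11]: if $Y$ is a function of $m$ independent variables and changes by at most $\delta$ when any one of them is changed, then $\Pr(Y>\mathbb EY+u)\le\exp(-2u^2/(m\delta^2))$ for $u>0$.

**Proposition 6.** *Let $k,\tau$ be given by (4), let $n\ge0$, and suppose $f_n=P_nf\ne0$. Put $M=\|f_ng\|_{L^1}$ and draw $t_1,\dots,t_m$ independently with density $|f_n|g/M$. Then*

$$f^*(x)=\frac Mm\sum_{i=1}^m\operatorname{sgn}f_n(t_i)\,\frac{P_n(x,t_i)}{g(t_i)}$$

*is almost surely a combination of at most $ml$ of the $\phi_{n\nu}$, and with probability at least $1-\eta$,*

$$\|f_n-f^*\|_{\infty,1/k}\le2^{nd}\tau\|g\|_{L^2}\|f\|_{L^2}\,\frac{1+\sqrt{2\ln(1/\eta)}}{\sqrt m}.$$

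*Proof.* Almost surely each $P_n(\cdot,t_i)$ has at most $l$ terms. Let $w_\nu$ be the minimum of $g$ on the support of $\phi_{n\nu}$, and define

$$Z(t)=M\operatorname{sgn}f_n(t)\Big(\frac{w_\nu\phi_{n\nu}(t)}{g(t)}\Big)_\nu\in\ell^2,\qquad D=\frac1m\sum_iZ(t_i)-\mathbb EZ.$$

Since $\mathbb EZ=(w_\nu c_\nu)_\nu$, we have $f^*-f_n=\sum_\nu D_\nu\phi_{n\nu}/w_\nu$. Whenever $\phi_{n\nu}(x)\ne0$ we have $1/w_\nu\le k(x)$, so Cauchy–Schwarz gives

$$\|f^*-f_n\|_{\infty,1/k}\le(2^{nd}\tau)^{1/2}\|D\|_{\ell^2}.$$

Now $\|Z\|_{\ell^2}\le b:=M(2^{nd}\tau)^{1/2}$. By independence $\mathbb E\|D\|_{\ell^2}^2\le b^2/m$, and changing one $t_i$ changes $\|D\|_{\ell^2}$ by at most $2b/m$. By McDiarmid's inequality,

$$\|D\|_{\ell^2}\le b\,\frac{1+\sqrt{2\ln(1/\eta)}}{\sqrt m}$$

with probability at least $1-\eta$. Finally, $M\le\|f\|_{L^2}\|g\|_{L^2}$. □

Since $1+\sqrt{2\ln(1/\eta)}\le4\sqrt{\ln(4/\eta)}$, the bound (6) also holds for $f^*$, with probability at least $1-\eta$, in the range of Corollary 3.

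## 6. Conclusion

The weighted uniform bound of Kon and Raphael follows from Bessel's inequality, Plancherel's theorem and the Cauchy–Schwarz inequality. Since the scaling functions are orthonormal and have bounded overlap, discarding small coefficients causes a small error at almost every point, and no uniform law of large numbers is needed. The resulting approximant is explicit, and its estimation error is at most $2^{nd}\tau\|g\|_{L^2}\|f\|_{L^2}/\sqrt m$ for every $m\ge1$.
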